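\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\begin{frontmatter}

\title{Projective reducts of arbitrary programs in the generalised distribution semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalised probabilistic logic program applies a deterministic map to independent probabilistic facts. Weitk\"amper classified the reducts of programs that are projective as a whole, hidden predicates included, and showed that determinate programs produce all of them. We remove the hypothesis on the hidden predicates. We give necessary and sufficient conditions for a projective family of distributions to be the reduct of an arbitrary program, and to be the reduct of an isomorphism-invariant one. Both classes are strictly larger than the determinate class. For instance, a distribution of Carnap's continuum belongs to them exactly when there is one predicate and $\lambda$ is an odd integer. We also show that determinate programs still suffice if deleting one of $n$ domain elements changes each answer with probability at most $(\log n)^{o(1)}/n$, and that this bound cannot be relaxed to $(\log n)^{\varepsilon}/n$ for any $\varepsilon>0$.
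\end{abstract}

\begin{highlights}
\item The projective reducts of all generalised probabilistic logic programs are classified
\item The limits of the distribution semantics are arithmetic, and some infinite mixtures lie within them
\item Reduction to determinate programs needs only approximate compatibility with restriction
\end{highlights}

\end{frontmatter}

\section{Introduction}

The distribution semantics of Poole \cite{Poole93} and Sato \cite{Sato95} confines all randomness in a relational model to a stock of independent facts. Everything else is computed from those facts. Weitk\"amper \cite{W24} asked what this design can express when no restriction is placed on the computation, and called the resulting models generalised probabilistic logic programs.

His test case was projectivity, the requirement that the probability of a statement about named individuals should not depend on which other individuals exist \cite{JS18,JS20}. He proved that the reducts of projective programs are the reducts of certain higher-arity block models, building on work of Ronel and Vencovsk\'a \cite{RV16}. All of them can be obtained from determinate programs, in which the computation is quantifier-free.

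In that theorem, projectivity is required of the joint distribution of all predicates, including the probabilistic facts. This forces the answer about a tuple to depend only on the facts about that tuple, so the additional computational power is never used. A modeller, however, needs projectivity only for the visible predicates. For stratified Datalog, and for other logics with asymptotic quantifier elimination, the weaker requirement still leads to determinate programs \cite[Theorem 31]{W21}. Neither result says which projective families are reducts of unrestricted programs.

We answer this question in Theorem~\ref{thm:main}. A projective family is such a reduct if and only if its probabilities are values of integer polynomials of controlled size at one fixed point, and their logarithmic derivatives satisfy a polynomial bound. If the program has to respect isomorphisms, as programs written in a logic do, then exactly two further conditions appear: a divisibility condition, and the possibility of a fully symmetric world. For rational probabilities the criterion is particularly simple. An isomorphism-invariant program exists if and only if the denominators on $n$ elements divide $m^{\poly(n)}$ for a fixed integer $m$, and on every domain some symmetric world has positive probability.

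These classes contain families that no determinate program can express. Among them are essentially asymmetric block models, and infinite mixtures such as Carnap's $c_1$ for one predicate. Theorem~\ref{thm:carnap} determines the representable part of Carnap's continuum completely.

It is then natural to ask how far the hypothesis of \cite{W24} can be weakened while keeping its conclusion. That hypothesis says that deleting a domain element never changes an answer about the others. Theorem~\ref{thm:defect} shows that, for an invariant program with facts of arity at most $r$, a change with probability $o((\log n)^{1/r}/n)$ is harmless. For large $r$, the exponent $1/r$ cannot be raised beyond $1/(r-2)$.

Exact simulation by independent coins has been studied in other settings. Feldman \emph{et al.} \cite{FINNRS93} investigate the simulation of dice by few kinds of coin in bounded time. Polynomials with non-negative Bernstein coefficients are a standard tool for Bernoulli factories \cite{KO94,MP05}, and we use them in the same role. Carmeli \emph{et al.} \cite{CGLS21} find arithmetical obstructions to representing infinite probabilistic databases by independent tuples, whose probabilities may vary from tuple to tuple. In our problem, finitely many biases must serve all domains, the number of tosses is polynomial, and the simulation may have to commute with every permutation of the domain.

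\section{Frameworks}

We recall the setting of \cite{W24} and state the result that we extend.

\subsection{Preliminaries}

Signatures are finite and relational, all arities are positive, and formulas may use equality. An \emph{$L$-world} is an $L$-structure on a finite domain $D$, and $\Omega_D^L$ is the set of these worlds. We write $[n]=\{1,\dots,n\}$, $\Omega_n=\Omega^L_{[n]}$, and $\Sym_n$ for the symmetric group. For an injection $\iota:D'\to D$, the world $\omega_\iota$ is the pullback of $\omega$ to $D'$. If $\iota$ is an inclusion, we write $\omega_{D'}$. A world is \emph{symmetric} if every permutation of its domain is an automorphism.

Throughout, $n\geq1$, and $\poly(n)$ denotes a bound $cn^c$ with $c$ independent of $n$ and of the world under consideration. In particular $|\Omega_n|\le 2^{\poly(n)}$. The sum of the absolute values of the coefficients of a polynomial $f$ is written $\|f\|$.

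\subsection{Projectivity}

\begin{defn}
A \emph{family of distributions} $P$ assigns a probability distribution $P_D$ on $\Omega_D^L$ to every finite $D$. It is \emph{projective} if $\omega\mapsto\omega_\iota$ carries $P_D$ to $P_{D'}$ for every injection $\iota:D'\to D$, and \emph{exchangeable} if this holds for bijections. It \emph{admits symmetry} if on every domain some symmetric world has positive probability.
\end{defn}

We usually omit the domain and write $P(\omega)$. We need the Strong Independence Principle (SIP) only through the following consequence of \cite[Theorem 1]{RV16}; see also \cite[Section 3.1]{W24}. If $P$ is projective and satisfies SIP, and $r$ is the largest arity in $L$, then
\begin{equation}\label{eq:sip}
P(\omega)=\prod_{I\subseteq[n],\ 1\le|I|\le r}\pi(\omega_I)\qquad(\omega\in\Omega_n),
\end{equation}
where $\pi(\omega_I)\in[0,1]$ depends only on the isomorphism type of $\omega_I$.

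\subsection{The distribution semantics}

\begin{defn}
A \emph{generalised probabilistic logic program}, or simply a \emph{program}, consists of a free signature $L_0$ with weights $w:L_0\to(0,1)$, a signature $L_1\supseteq L_0$, and maps $\Pi_D:\Omega_D^{L_0}\to\Omega_D^{L_1}$ that send each world to one of its expansions. A random free world $x$ makes each ground atom of $R\in L_0$ true independently with probability $w(R)$. The \emph{reduct} of the program to $L\subseteq L_1$ is the family of distributions of $\Phi_D(x)$, the $L$-reduct of $\Pi_D(x)$.

The program is \emph{invariant} if $\Pi$ commutes with bijections, \emph{determinate} if $\Pi$ is given by quantifier-free formulas, and \emph{projective} if its family of distributions on all of $L_1$ is projective.
\end{defn}

A family is \emph{representable} if it is the reduct of a program, and \emph{invariantly representable} if it is the reduct of an invariant program. Any maps $\Phi_D:\Omega_D^{L_0}\to\Omega_D^L$ arise from a program, once $L_0$ is taken disjoint from $L$. We therefore work with $\Phi$ directly.

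A program is projective if and only if $\Pi$ commutes with all injections \cite[Proposition 2]{W24}. The classification in that paper reads as follows.

\begin{thm}[Weitk\"amper \cite{W24}]\label{thm:old}
The following classes coincide: the reducts of projective programs, the reducts of determinate programs, and the reducts of projective families with SIP that are not essentially asymmetric.
\end{thm}

Here essential asymmetry means that, for some $g$, a possible assignment to the atoms with at most $g$ distinct entries on $g+1$ elements has no possible extension to the remaining atoms that retains its symmetries. All families in Theorem~\ref{thm:old} have the \emph{independence property} (IP): events about disjoint sets of elements are independent.

\section{Classification of representable families of distributions}

\subsection{Arithmetic, balanced and regular families}

\begin{defn}
An \emph{arithmetic presentation} of an exchangeable family $P$ consists of a point $t\in\R^k$, $k\ge1$, and polynomials $f_\omega\in\Z[X_1,\dots,X_k]$ such that for all $n$ and all $\omega\in\Omega_n$,
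\[
P(\omega)=f_\omega(t),\qquad \deg f_\omega\le\poly(n),\qquad \|f_\omega\|\le2^{\poly(n)}.
\]
We call $P$ \emph{arithmetic} if it has such a presentation.
\end{defn}

The polynomials need not be positive away from $t$, and they need not sum to $1$.

For the divisibility condition, let $E_c=[c]\times[n]^c$, with $\Sym_n$ acting on the coordinates in $[n]$. This is the set of ground atoms of $c$ predicates of arity $c$. For a tuple $A=(A_1,\dots,A_k)$ of subsets of $E_c$, put $|A|=(|A_1|,\dots,|A_k|)$, and let $G_A$ be its stabiliser in a group $G\le\Sym_n$.

\begin{defn}
A polynomial is \emph{$(G,c)$-balanced} if it is an integer linear combination of the terms $[G:G_A]\,X^{|A|}$. An arithmetic presentation is \emph{balanced} if there is a $c$ such that every $f_\omega$ is $(\Aut\omega,c)$-balanced.
\end{defn}

Thus the coefficient of $X^a$ must be divisible by the greatest common divisor of the sizes of the $G$-orbits of tuples with $|A|=a$. We use three immediate consequences.
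\begin{enumerate}
\item[(B1)] Balance is preserved by increasing $c$, by passing to a subgroup or a conjugate of $G$, and by adjoining unused variables.
\item[(B2)] If $f$ is an integer polynomial of degree at most $|E_c|$, then $n!\,f$ is $(G,c)$-balanced, and so is $f$ itself when $G$ is trivial.
\item[(B3)] A polynomial is $(G,c)$-balanced if and only if it is the \emph{diagonal} of a $G$-invariant multilinear integer polynomial in variables $X_{i,e}$, $i\le k$, $e\in E_c$. The diagonal is obtained by setting $X_{i,e}=X_i$.
\end{enumerate}
For (B1), embed $E_c$ equivariantly into $E_{c+1}$ by repeating the last coordinate, and split $G$-orbits into orbits of the subgroup. For (B3), observe that the orbit sums of multilinear monomials are a basis of the invariant multilinear polynomials.

The last condition concerns transcendental probabilities. Let $s$ be a tuple of algebraically independent reals, and consider the ring of real analytic germs at $s$, in variables $S$, that are algebraic over $\Q(S)$. Evaluation at $s$ is injective on this ring. Indeed, a non-zero germ satisfies an equation over $\Z[S]$ with a non-zero constant term, and that term does not vanish at $s$. By the implicit function theorem, every real $y$ algebraic over $\Q(s)$ is the value of such a germ, which we denote by $\hat y$. The map $y\mapsto\hat y$ is a ring homomorphism, and $\hat y$ does not depend on any variables that are later added to $S$.

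\begin{defn}
Let $K_P$ be the field generated by the probabilities of $P$. We call $P$ \emph{regular} if $K_P$ has a finite transcendence basis $s$ such that all germs $p_\omega:=\widehat{P(\omega)}$ extend analytically to one open ball around $s$, on which
\begin{equation}\label{eq:score}
|\partial_i p_\omega|\le\poly(n)\,p_\omega\qquad\text{for all $i$ and all $\omega\in\Omega_n$}.
\end{equation}
\end{defn}

In statistical terms, the score is polynomially bounded. The condition is vacuous if all probabilities are algebraic.

\begin{thm}\label{thm:main}
Let $P$ be a projective family of distributions, or more generally an exchangeable one.
\begin{enumerate}
\item[(a)] $P$ is representable if and only if it is arithmetic and regular.
\item[(b)] $P$ is invariantly representable if and only if it has a balanced arithmetic presentation, is regular and admits symmetry.
\end{enumerate}
\end{thm}

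\subsection{Proof of the classification}

We start with necessity.

\begin{prop}\label{prop:nec}
The conditions of Theorem~\ref{thm:main} are necessary. Moreover, a representable exchangeable family satisfies \eqref{eq:score} for every transcendence basis of $K_P$.
\end{prop}

\begin{proof}
Let the free predicates be $R_1,\dots,R_k$, with weights $w_1,\dots,w_k$. Introduce a variable $X_{i,e}$ for each ground atom $R_i(e)$, and put
\[
F_\omega=\sum_{x:\,\Phi(x)=\omega}\ \prod_{x\models R_i(e)}X_{i,e}\prod_{x\models\neg R_i(e)}(1-X_{i,e}).
\]
There are $\poly(n)$ variables, so the diagonals of the $F_\omega$ form an arithmetic presentation at $t=w$. If the program is invariant, then $F_\omega$ is $\Aut\omega$-invariant. The ground atoms of each $R_i$ embed equivariantly in $E_c$ for a fixed $c$, so the presentation is balanced by (B3). In this case the free world in which all atoms are false is sent to a symmetric world, which therefore has positive probability.

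For regularity, we use only that each $P(\omega)$ is a sum of monomials of degree at most $\poly(n)$ in finitely many fixed positive reals $y_j$. Here these are the $w_i$ and $1-w_i$. Extend a transcendence basis $s$ of $K_P$ to a transcendence basis $(s,s')$ of $\Q(y)$. On a small ball around $s$, the functions $\hat y_j(S,s')$ are positive and have bounded logarithmic derivatives. Each monomial in them thus satisfies \eqref{eq:score}, and so does their sum $p_\omega$.
\end{proof}

For sufficiency, we treat both parts together. Let $\Gamma$ be the trivial group in case (a) and $\Sym_n$ in case (b), and let $G_\omega$ be the stabiliser of $\omega$ in $\Gamma$. For each $n$, choose a world $\sigma\in\Omega_n$ of positive probability that is fixed by $\Gamma$. By exchangeability, (B1) and (B2), we may assume that $f_\omega$ depends only on the $\Gamma$-orbit of $\omega$ and is $(G_\omega,c)$-balanced for a fixed $c$.

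We have three tasks. We must make the polynomials positive on a cube that does not depend on $n$, express them through a polynomial number of coin tosses, and distribute the outcomes equivariantly. One lemma is devoted to each task. The first uses Newton's method with an iteratively updated inverse, as in Ulm \cite{Ulm67}.

\begin{lem}\label{lem:newton}
Let $P$ be regular, with a presentation as above. After adjoining finitely many variables, there are a closed cube $H$ with dyadic corners, an interior point $\tau$ of $H$, integers $B\le\poly(n)$ and polynomials $g_\omega$ with coefficients in $2^{-B}\Z$ such that:
\begin{enumerate}
\item[(i)] $g_\omega(\tau)=P(\omega)$, $\sum_{\omega\in\Omega_n}g_\omega=1$, and $g_\omega=0$ whenever $P(\omega)=0$;
\item[(ii)] $\deg g_\omega\le\poly(n)$, and $g_\omega$ depends only on the $\Gamma$-orbit of $\omega$;
\item[(iii)] if $P(\omega)>0$, then $g_\omega\ge2^{-\poly(n)}$ and $|\partial_ig_\omega|\le\poly(n)\,g_\omega$ on $H$;
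\item[(iv)] if $P(\omega)>0$ and $\omega\ne\sigma$, then $2^Bg_\omega\equiv2^Bf_\omega\pmod{n!}$ coefficientwise.
\end{enumerate}
\end{lem}

\begin{proof}
Extend a basis witnessing regularity to a transcendence basis $s$ of $\Q(t)$. On a small ball $V$ around $s$, inequality \eqref{eq:score} still holds, and $p_\omega=f_\omega(\hat t\,)$.

We first show that if $P(\omega)>0$, then
\begin{equation}\label{eq:gap}
p_\omega\ge2^{-N_1}\ \text{ on $V$},\qquad\text{where } N_1=\poly(n).
\end{equation}
Integrating \eqref{eq:score} along segments shows that any two values of $p_\omega$ on $V$ differ by a factor of at most $2^{\poly(n)}$. Fix a rational point $s_0\in V$ close to $s$. The coordinates of $\hat t(s_0)$ are algebraic. Hence $p_\omega(s_0)=f_\omega(\hat t(s_0))$ is a non-zero element of a fixed number field, whose denominator and conjugates are bounded by $2^{\poly(n)}$. Taking its norm gives $p_\omega(s_0)\ge2^{-\poly(n)}$, and \eqref{eq:gap} follows. If $s$ is empty, this argument applies directly to $f_\omega(t)$.

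Let $\mu_i(S,Y_i)$ be the minimal polynomial of $t_i$ over $\Q(s)$, with denominators cleared. Write $\mu_i'$ for its derivative in $Y_i$, and put $u_i=1/\mu_i'(s,t_i)$ and $\tau=(s,t,u)$. We use variables $X=(S,Y,Z)$ and regard $f_\omega$ as a polynomial in $Y$. Define an integer polynomial map $\varphi(X)=(S,Y^*,Z^*)$ by
\[
Y_i^*=Y_i-Z_i\,\mu_i(S,Y_i),\qquad Z_i^*=Z_i\bigl(2-Z_i\,\mu_i'(S,Y_i^*)\bigr).
\]
Let $\rho(X)=(S,\hat t(S),\hat u(S))$. Both maps fix $\tau$, and $\rho\circ\varphi=\rho$.

For complex $X$ near $\tau$, put $\delta=|X-\rho(X)|$ in the maximum norm. Since $\mu_i(S,Y_i)=(Y_i-\hat t_i)/\hat u_i+O(\delta^2)$, we have $Y_i^*-\hat t_i=O(\delta^2)$. Therefore $b:=\mu_i'(S,Y_i^*)$ equals $1/\hat u_i+O(\delta^2)$, and $Z_i^*-1/b=-b(Z_i-1/b)^2=O(\delta^2)$. This proves $|\varphi(X)-\rho(X)|=O(\delta^2)$. Consequently there is a bounded complex neighbourhood $W$ of $\tau$ on which all iterates satisfy
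\begin{equation}\label{eq:newton}
|\varphi^j-\rho|\le2^{-2^j}.
\end{equation}
Choose a real dyadic cube $H\subset W$ with $\tau$ in its interior and with $S$-coordinates in $V$.

Let $B\geq 2$ be given and put $j=\lceil\log_2B\rceil$. Obtain $h_\omega$ from $2^Bf_\omega$ by reducing each coefficient modulo $n!$ into $[0,n!)$. For $\omega\ne\sigma$ of positive probability, set
\[
g_\omega=2^{-B}h_\omega+(f_\omega-2^{-B}h_\omega)\circ\varphi^j.
\]
Set $g_\omega=0$ if $P(\omega)=0$, and $g_\sigma=1-\sum_{\omega\ne\sigma}g_\omega$. Then (i) and (iv) hold. So does (ii) if $B\le\poly(n)$, because $(\deg\varphi)^j\le B^{O(1)}$.

In the first of these three cases,
\[
g_\omega-p_\omega=2^{-B}(h_\omega-h_\omega\circ\varphi^j)+(f_\omega\circ\varphi^j-f_\omega\circ\rho).
\]
The degree and norm of $h_\omega$ have bounds $\poly(n)$ and $2^{\poly(n)}$ that do not depend on $B$. By \eqref{eq:newton}, the difference is thus at most $2^{\poly(n)-B}$ on $W$. The same holds for $\sigma$, since $\sum_\omega p_\omega=1$ and $|\Omega_n|\le2^{\poly(n)}$. By Cauchy's estimates, there is an integer $N_2=\poly(n)$, independent of $B$, such that $g_\omega-p_\omega$ and its first partial derivatives are bounded by $2^{N_2-B}$ on $H$. Take $B=N_1+N_2+1$. By \eqref{eq:gap} these errors are at most $p_\omega/2$, and (iii) follows from \eqref{eq:score}.
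\end{proof}

For $a\in\{0,\dots,M\}^k$, let $\nu(a)=\prod_i\binom M{a_i}$. A polynomial of degree at most $M$ in each of $k$ variables has a unique expansion
\[
g=\sum_a\beta_a\,\nu(a)\prod_iX_i^{a_i}(1-X_i)^{M-a_i},
\]
and the $\beta_a$ are its \emph{Bernstein coefficients} of order $M$. If $g$ is the diagonal of a multilinear polynomial $F$ in $k$ groups of $M$ variables, then expanding $F$ in terms of its values at the indicator vectors $1_A$ gives
\begin{equation}\label{eq:bern}
\nu(a)\,\beta_a=\sum_{|A|=a}F(1_A).
\end{equation}

The usual bounds for the order at which such coefficients become positive involve the reciprocal of the minimum of the polynomial \cite{PR01}. That quantity can be exponentially large here, so we need a bound in terms of the logarithmic derivative.

\begin{lem}\label{lem:bern}
Let $d,N\ge1$. Suppose that $g$ has degree at most $d$ in each of $k$ variables, and that $|\partial_ig|\le Ng$ on $[0,1]^k$ for all $i$. There is a constant $C_k\geq 1$ such that for $M\ge C_kd^6N^2$, the Bernstein coefficients of order $M$ satisfy $\beta_a\ge g(a/M)/2$.
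\end{lem}

\begin{proof}
Put $x=a/M$. On a subcube of side $1/N$ containing $x$, we have $0\le g\le\mathrm e^kg(x)$. Markov's inequality \cite[Chapter 5]{BE95} states that $\max|h'|\le(2d^2/\ell)\max|h|$ for a polynomial $h$ of degree at most $d$ on an interval of length $\ell$. Repeated application gives
\[
|\partial^\alpha g(x)|\le\mathrm e^k(2d^2N)^{|\alpha|}g(x).
\]

By \eqref{eq:bern}, the Bernstein coefficient of the univariate polynomial $(X_i-x_i)^j$ at $a_i$ is $e_j(y)/\binom Mj$. Here $e_j$ is the elementary symmetric polynomial, and $y$ has $a_i$ entries $1-x_i$ and $M-a_i$ entries $-x_i$. These entries sum to zero, so for complex $z$,
\[
\Bigl|\prod_l(1+zy_l)\Bigr|^2=\prod_l\bigl(1+2y_l\operatorname{Re}z+y_l^2|z|^2\bigr)\le\exp(M|z|^2).
\]
Cauchy's estimate on $|z|=M^{-1/2}$ gives $|e_j(y)|\le2M^{j/2}$. For $1\le j\le d$ we have $\binom Mj\ge(M/d)^j$, so the coefficient has modulus at most $(2d/\sqrt M)^j$. Inserting both bounds into the Taylor expansion of $g$ at $x$ yields
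\[
|\beta_a-g(x)|\le\mathrm e^kg(x)\Bigl(\exp\bigl(4kd^3N/\sqrt M\bigr)-1\Bigr).
\]
This is at most $g(x)/2$ for a suitable $C_k$.
\end{proof}

An invariant program has to treat whole isomorphism classes of free worlds alike, and most classes have $n!$ members. The next lemma lets us correct the resulting error modulo $n!$.

\begin{lem}\label{lem:count}
Let $L_\#$ consist of one ternary and three binary relation symbols. For every $n$ and every integer $b$, some $\Sym_n$-invariant set of $L_\#$-worlds on $[n]$ has cardinality congruent to $b$ modulo $n!$.
\end{lem}

\begin{proof}
We claim that whenever $p$ is prime, $j\ge1$ and $p^j$ divides $n!$, there are $p-1$ non-isomorphic worlds with exactly $p^j$ automorphisms. Each of their isomorphism classes has $n!/p^j$ members. By partial fractions,
\[
b/n!\equiv\sum_{p^j\mid n!}d_{p,j}/p^j\pmod1\qquad\text{with }0\le d_{p,j}<p.
\]
Taking $d_{p,j}$ classes for each pair $(p,j)$ then proves the lemma.

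To prove the claim, use the domain $\{0,\dots,n-1\}$. A \emph{block} is an interval $[up^i,(u+1)p^i)$ with integers $u\ge0$ and $i\ge1$ that is contained in the domain. Its \emph{children} are its $p$ consecutive subintervals of length $p^{i-1}$, numbered by $\Z/p\Z$. By Legendre's formula, the number of blocks is the exponent of $p$ in $n!$. Select $j$ blocks, taking shorter ones first, so that all subblocks of a selected block are selected. The maximal selected blocks and the remaining singletons partition the domain into \emph{parts}.

For distinct $x,y$ in one part, consider the smallest selected block containing both. Let $\delta(x,y)\ne0$ be the difference between the numbers of its children containing $y$ and $x$. Fix $d\in\{1,\dots,p-1\}$ and define four relations:
\begin{enumerate}
\item the part of $x$ does not come after the part of $y$;
\item some selected block contains $x$ and $y$ but not $z$;
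\item $\delta(x,y)=1$;
\item $\delta(x,y)=d$.
\end{enumerate}
A permutation preserving the first relation fixes every part setwise. If it preserves the second, it permutes the selected blocks. If it also preserves the third, it maps the children of each selected block to the children of the image block by a cyclic shift. Conversely, every choice of one shift per selected block defines such a permutation. There are thus exactly $p^j$ of them, and they all preserve $\delta$. Hence each of the $p-1$ worlds has $p^j$ automorphisms. An isomorphism between two of them would be one of these permutations, so different values of $d$ give non-isomorphic worlds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to construct the program. Take $H$, $\tau$ and $g_\omega$ from Lemma~\ref{lem:newton}, and let $k$ now be the dimension of $H$. Let $\ell:[0,1]^k\to H$ be the coordinatewise increasing affine bijection, and put $w=\ell^{-1}(\tau)\in(0,1)^k$.

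\emph{The required counts.} Choose $c$ large enough for the following to hold for all $n$, with $M=|E_c|=cn^c$. First, Lemma~\ref{lem:bern} applies to every $g_\omega\circ\ell$. Second, $2^Bg_\omega$ is $(G_\omega,c)$-balanced for $\omega\ne\sigma$; this is possible by (ii), (iv), (B1) and (B2). Let $\beta_{\omega,a}$ be the Bernstein coefficients of $g_\omega\circ\ell$ of order $M$. Then $\sum_\omega\beta_{\omega,a}=1$. They vanish if $P(\omega)=0$, and otherwise they are at least $\varepsilon=2^{-\poly(n)}$.

For $\omega\ne\sigma$, apply (B3) to $2^Bg_\omega$, substitute $\ell_i(X_{i,e})$ for $X_{i,e}$, and divide by $2^B$. This gives a $G_\omega$-invariant multilinear polynomial $F_\omega$ with diagonal $g_\omega\circ\ell$. As $\ell$ has dyadic coefficients, $2^{B'}F_\omega$ has integer coefficients for some $B'\le\poly(n)$. Now choose a constant $r$ such that, for all $n$,
\begin{equation}\label{eq:r}
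rn^r\ge B'\qquad\text{and}\qquad n!\,2^{-rn^{r-1}}\le\varepsilon.
\end{equation}

The free signature contains, for each $i\le k$, $c$ predicates of arity $c$ and weight $w_i$. It also contains a copy of $L$, the signature $L_\#$, and $r$ predicates of arity $r$, all of weight $1/2$. A free world on $[n]$ is thus a tuple $(A,\xi,y,z)$, where $A$ is a $k$-tuple of subsets of $E_c$, $\xi\in\Omega_n$, $y$ is an $L_\#$-world, and $z\subseteq E_r$.

Let $T\geq rn^r$ be the number of ground atoms in the last three components. There are $2^T\nu(a)$ free worlds with $|A|=a$, each of probability $2^{-T}\prod_iw_i^{a_i}(1-w_i)^{M-a_i}$. It suffices to send exactly
\[
b_\omega=2^T\nu(a)\,\beta_{\omega,a}
\]
of them to $\omega$, for each $a$ and in a $\Gamma$-equivariant way. The probability of $\omega$ will then be $g_\omega(\ell(w))=P(\omega)$. By \eqref{eq:bern} and \eqref{eq:r}, the $b_\omega$ are non-negative integers with sum $2^T\nu(a)$. If $\Gamma$ is trivial, any partition with these sizes will do. So let $\Gamma=\Sym_n$ with $n\ge2$, and fix $a$.

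\emph{Correcting the residues.} Choose one world $\omega\ne\sigma$ from each isomorphism class of positive probability. For each $G_\omega$-orbit $O$ of tuples with $|A|=a$, the integer $2^TF_\omega(1_A)$ is the same for all $A\in O$. By Lemma~\ref{lem:count}, it is congruent modulo $n!$ to the cardinality of an $\Sym_n$-invariant set $\mathcal Y_O$ of $L_\#$-worlds. Put
\[
C_\omega=\bigcup_O\,O\times\{\omega\}\times\mathcal Y_O\times\{\emptyset\}.
\]
This set is $G_\omega$-invariant, and $|C_\omega|\equiv b_\omega\pmod{n!}$ by \eqref{eq:bern}. Since its last component is fixed,
\[
|C_\omega|\le2^{T-rn^r}\nu(a)\le\varepsilon\,2^T\nu(a)\le b_\omega.
\]
For $\pi\in\Sym_n$, send $\pi C_\omega$ to $\pi\omega$. There is no conflict, because each free world in these sets is sent to its own second component. Each copy of $\omega$ has now received $|C_\omega|$ free worlds.

\emph{Supplying the remainder.} Call $z$ \emph{rigid} if its stabiliser in $\Sym_n$ is trivial. A non-identity permutation moves at least $2rn^{r-1}$ elements of $E_r$, so it fixes a proportion of at most $2^{-rn^{r-1}}$ of all subsets. By \eqref{eq:r}, at least $(1-\varepsilon)2^T\nu(a)$ free worlds with $|A|=a$ have rigid $z$. They form orbits of size $n!$, and none has been used, since $\emptyset$ is not rigid.

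For each chosen $\omega$, take $(b_\omega-|C_\omega|)/|G_\omega|$ unused orbits of this kind. This number is a non-negative integer. In each orbit pick a world $x$, and send $\pi x$ to $\pi\omega$. Each orbit gives $|G_\omega|$ preimages to every copy of $\omega$, which brings the total for that copy to $b_\omega$. There are enough orbits, since the number of free worlds used in this step is at most
\[
\sum_{\omega'\in\Omega_n\setminus\{\sigma\}}b_{\omega'}=(1-\beta_{\sigma,a})\,2^T\nu(a)\le(1-\varepsilon)\,2^T\nu(a).
\]
Send all remaining free worlds to $\sigma$. This is equivariant because $\sigma$ is symmetric, and by subtraction $\sigma$ receives exactly $b_\sigma$ of them.

Finally, transport the map to every $n$-element domain along a bijection with $[n]$. Exchangeability ensures that the distribution is correct. In case (b), the result does not depend on the bijection, so the program is invariant.
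\end{proof}

\subsection{Algebraic probabilities, block models and Carnap's continuum}

For algebraic probabilities, the balance condition can always be met, and the classification needs no reference to presentations.

\begin{cor}\label{cor:alg}
An exchangeable family $P$ with algebraic probabilities is representable if and only if $K_P$ is a number field and there are integers $m\ge1$ and $N\le\poly(n)$ such that, for all $\omega\in\Omega_n$, the number $m^NP(\omega)$ is an algebraic integer and all conjugates of $P(\omega)$ have modulus at most $2^N$. It is invariantly representable if and only if, in addition, it admits symmetry.

In particular, a rational-valued $P$ is representable if and only if its denominators on $[n]$ divide $m^{\poly(n)}$ for some fixed $m$.
\end{cor}

\begin{proof}
Given an arithmetic presentation, the ring $\Q[t]$ contains the field $K_P$. Its quotient by a maximal ideal is a number field, into which $K_P$ embeds. The image of $P(\omega)$ is $f_\omega(t')$ for one fixed algebraic point $t'$, and the stated bounds follow.

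For the converse, we construct a balanced presentation and apply Theorem~\ref{thm:main}. Write $K_P=\Q(\theta)$ with $\theta$ an algebraic integer of degree $d$. Replace $m$ by a multiple of the discriminant of $\theta$, and let $\Lambda=\Z[1/m,\theta]$. In the basis $1,\theta,\dots,\theta^{d-1}$, the coordinates of $P(\omega)$ have modulus at most $2^{\poly(n)}$ and denominators dividing $m^{\poly(n)}$.

Consider the terms $\binom nqX_1^{qi}$ for $q\mid n$ and $0\le i<d$. They are $(\Sym_n,d)$-balanced: for $i\ge1$, take $A_1=[i]\times\{(v,\dots,v):v\in I\}$ with $|I|=q$. We claim that their values at $\theta$ generate the finite additive group $\Lambda/n!\Lambda$. It suffices to show that they span $\Lambda/p\Lambda$ for each prime $p\nmid m$. This ring is finite and reduced, so its Frobenius map is an automorphism. If $q$ is the largest power of $p$ dividing $n$, then the $\theta^{qi}$ therefore form a basis, and $p\nmid\binom nq$ by Lucas's theorem. This proves the claim.

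Hence $P(\omega)=h_\omega(\theta)+n!\,b$ with $b\in\Lambda$, where $h_\omega$ is a combination of those terms with integer coefficients in $[0,n!)$. The coordinates of $b$ have modulus at most $2^{\poly(n)}$. Their denominators divide $n!\,m^{\poly(n)}$ and involve only primes dividing $m$, so they divide $m^{n+\poly(n)}$. Thus $b=h'_\omega(\theta,1/m)$ for an integer polynomial $h'_\omega$ of degree at most $\poly(n)$ and norm at most $2^{\poly(n)}$. By (B1) and (B2), the polynomials $h_\omega+n!\,h'_\omega$ form a balanced presentation at $(\theta,1/m)$.
\end{proof}

For block models, essential asymmetry is replaced by a weaker obstruction.

\begin{cor}\label{cor:sip}
Every reduct $P$ of a projective family with SIP is representable. It is invariantly representable if and only if it admits symmetry.
\end{cor}

\begin{proof}
Enumerate the isomorphism types that have a non-zero factor in \eqref{eq:sip}. If type $i$ has $r_i$ elements and factor $\pi_i$, put $t_i=\pi_i^{1/r_i!}$. For a world $\omega'$ in the larger signature, let $A_i(\omega')$ be the set of injective $r_i$-tuples whose underlying substructure has type $i$, embedded equivariantly in $E_r$. If $\omega'$ has positive probability, that probability is $t^{|A(\omega')|}$.

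Let $f_\omega$ be the sum of $X^{|A(\omega')|}$ over the expansions $\omega'$ of $\omega$ of positive probability. The $\Aut\omega$-orbit of $\omega'$ contributes $[\Aut\omega:\Aut\omega']\,X^{|A(\omega')|}$. As $\Aut\omega'$ stabilises $A(\omega')$, the presentation is balanced. Regularity follows from the last paragraph of the proof of Proposition~\ref{prop:nec}. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{exam}
Colour the elements red or blue by fair coins, put a uniformly random tournament on the red elements, and add no other edges. This family has SIP and is essentially asymmetric. It is not the reduct of a determinate program: two elements with the same one-element facts, and no other true facts, would give a symmetric red pair. However, the blue world is symmetric, so the family is invariantly representable.
\end{exam}

The next two examples show that balance and regularity cannot be omitted, even for projective families with a single unary predicate $Q$.

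\begin{exam}\label{ex:coin}
Let $Q$ hold everywhere with probability $\gamma\in(0,1)$, and nowhere otherwise. This family is arithmetic and regular, and it admits symmetry. It is invariantly representable if and only if $\gamma$ is algebraic.

One direction is Corollary~\ref{cor:alg}. For the other, let $\gamma$ be transcendental, and suppose that there is a balanced presentation at $t$. The number $[\Sym_n:(\Sym_n)_A]\,|A_i|$ counts the pairs $(A',e)$ with $A'$ in the orbit of $A$ and $e\in A'_i$. These pairs map equivariantly to $[n]$, so their number is divisible by $n$. Hence all partial derivatives of $f_\omega$ are divisible by $n$ when $\omega$ is symmetric. Choose a derivation $\delta$ of $\Q(t)$ with $\delta\gamma=1$. Applying it to $\gamma=f_\omega(t)$ gives $1\in n\Z[t,\delta t]$ for every $n$. This is impossible, as a finitely generated non-zero ring has a finite field as a quotient.
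\end{exam}

\begin{exam}
Let $\gamma\in(0,1)$ be transcendental. Choose $\gamma_j\in2^{-4j-1}\Z$ within $2^{-4j-1}$ of $\gamma$, and put $\epsilon_j=8^j(\gamma-\gamma_j)$. Draw $\theta\in[0,\pi]$ with density $(1+\sum_{j\ge1}\epsilon_j\cos j\theta)/\pi$. Given $\theta$, let $Q$ hold at each element independently with probability $\cos^2(\theta/2)$. The probability that $Q$ holds throughout $[n]$ is
\[
4^{-n}\Bigl(\binom{2n}n+\sum_{j=1}^n\epsilon_j\binom{2n}{n+j}\Bigr).
\]
By inclusion--exclusion, the family is arithmetic at $(\gamma,1/2)$, and $K_P=\Q(\gamma)$. The derivative of the displayed probability with respect to $\gamma$ is at least $2^n$. By Proposition~\ref{prop:nec}, the family is not representable.
\end{exam}

We now turn to Carnap's continuum \cite{Carnap52,PV15}. Take $q\ge1$ unary predicates and $0<\lambda<\infty$, and put $\kappa=2^q$ and $\alpha=\lambda/\kappa$. A world in which the $\kappa$ combinations of predicates occur $n_1,\dots,n_\kappa$ times has probability
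\[
c_\lambda(\omega)=\frac{(\alpha)_{n_1}\cdots(\alpha)_{n_\kappa}}{(\lambda)_n},\qquad\text{where }(x)_j=x(x+1)\cdots(x+j-1).
\]
These families are projective infinite mixtures, and they violate IP.

To exclude algebraic irrational parameters, we use a special case of a theorem of Galochkin \cite{Gal81}, as stated in \cite[Section 2.1]{FR20}. Let $a\ne b$ be positive algebraic numbers and $m_n=(a)_n/(b)_n$. Suppose that the conjugates of $m_n$ and the common denominator of $m_0,\dots,m_n$ grow at most exponentially, so that $\sum_nm_nz^n/n!$ is an $E$-function. Then either $a$ and $b$ are both rational, or $a-b$ is a positive integer.

\begin{thm}\label{thm:carnap}
The family $c_\lambda$ is representable if and only if $q=1$ and $\lambda$ is an odd integer. In that case it is invariantly representable.
\end{thm}

\begin{proof}
Let $q=1$ and $\lambda=2j+1$. Put
\[
I(a,b)=\frac{(1/2)_a(1/2)_b}{(a+b)!}=\frac1\pi\int_0^\pi\cos^{2a}\theta\,\sin^{2b}\theta\,d\theta.
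\]
Expanding the integrand in exponentials shows that $4^{a+b}I(a,b)$ is an integer; these are the super Catalan numbers \cite{Gessel92}. We have $c_\lambda(\omega)=I(n_1+j,n_2+j)/I(j,j)$, and every world has positive probability. So Corollary~\ref{cor:alg} applies.

Conversely, let $c_\lambda$ be representable. The numbers $m_n=(\alpha)_n/(\lambda)_n$ are among its probabilities.

Suppose that $\alpha$ is transcendental. All $m_n$ lie in a finitely generated subring of $\R$ containing $\alpha$. All but finitely many homomorphisms $\Z[\alpha]\to\mathbb C$ extend to this ring \cite[Proposition 5.23]{AM69}. Send $\alpha$ to $-j/\kappa$ for a large odd $j$. In the identity $(\lambda)_{j+1}m_{j+1}=(\alpha)_{j+1}$, the left side becomes zero and the right side does not, a contradiction.

So $\alpha$ is algebraic. By Corollary~\ref{cor:alg}, the $m_n$ are integral outside a fixed finite set of primes of $\Q(\alpha)$. Let $v$ be the valuation at one of these primes, and let $j_0<n$ maximise $v(\lambda+j_0)$. Taking norms gives $v(\lambda+j_0)\le O(\log(n+1))$. For the other $j<n$ we have $v(\lambda+j)\le v(j-j_0)$, and these bounds sum to $O(n)$. As $v((\alpha)_n)\ge-O(n)$, it follows that $v(m_n)\ge-O(n)$. The common denominators thus grow at most exponentially. So do the conjugates, since $m_{n+1}/m_n\to1$ in every embedding. As $\alpha-\lambda<0$, Galochkin's theorem shows that $\alpha$ is rational.

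For a large prime $p$, let $a_p\in[0,p)$ be the residue of $-\alpha$ modulo $p$. We claim that $\kappa a_p<p$. Otherwise the residue $b\in[0,p)$ of $-\lambda$ satisfies $b+1\le\kappa a_p$, and we can choose $n_i\le a_p$ with sum $b+1$. All $(\alpha)_{n_i}$ are then units at $p$, while $(\lambda)_{b+1}$ is not. So $p$ divides the denominator of a probability, which Corollary~\ref{cor:alg} excludes for large $p$.

If $\alpha$ is an integer, then $a_p=p-\alpha$, contradicting the claim. Otherwise let $\vartheta$ be its fractional part. By Dirichlet's theorem, there are arbitrarily large primes congruent to $1$, and to $-1$, modulo the denominator of $\alpha$. For these, $a_p=p\vartheta-\alpha$ and $a_p=p(1-\vartheta)-\alpha$ respectively. Hence $\vartheta\le1/\kappa$ and $1-\vartheta\le1/\kappa$. This forces $\kappa=2$ and $\vartheta=1/2$, so $\lambda=2\alpha$ is odd.
\end{proof}

\subsection{Approximately projective programs}

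We finally determine how much of the hypothesis of Theorem~\ref{thm:old} is needed for its conclusion.

\begin{defn}
The \emph{defect} $\eta(n)$ of an invariant program with respect to $L$ is the largest probability that a ground $L$-atom $\alpha$ has different truth values in $\Phi_{[n]}(x)$ and $\Phi_{[n]\setminus\{v\}}(x_{[n]\setminus\{v\}})$. The maximum is over all such atoms on $[n]$ and all $v\in[n]$ that do not occur in $\alpha$.
\end{defn}

Projective programs are invariant and have defect zero. The proof of the next theorem adapts the hypercontractive argument of Kahn, Kalai and Linial \cite{KKL88} and Friedgut \cite{Friedgut98}, with domain elements in place of single coordinates. We use the following form of hypercontractivity \cite[Chapter 10]{OD14}. For independent bits whose biases lie in a fixed finite subset of $(0,1)$, there is a constant $C>1$ such that the part of degree at most $d$ of any real function $g$ satisfies $\|g^{\le d}\|_2^2\le C^d\|g\|_{4/3}^2$.

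\begin{thm}\label{thm:defect}
Let an invariant program have free predicates of arity at most $r$, and let its reduct $P$ to $L$ be projective. If
\[
\liminf_{n\to\infty}\frac{n\,\eta(n)}{(\log n)^{1/r}}=0,
\]
then $P$ is the reduct of a determinate program with the same free predicates and weights.
\end{thm}

\begin{proof}
Let $n$ run through a sequence along which the quotient tends to zero. Call a ground $L$-atom \emph{normal} if its distinct entries, in order of first occurrence, are $1,\dots,j$ for some $j$. There are finitely many normal atoms. Fix one, $\alpha$, and let $h(x)\in\{0,1\}$ be its truth value in $\Phi_{[n]}(x)$.

Expand $h=\sum_Jh_J\chi_J$ in the orthonormal product basis, indexed by sets $J$ of free ground atoms. Let $V(J)$ be the set of elements greater than $j$ that occur in $J$. For $v>j$, put
\[
D_vh=h-\mathbb E\bigl[h\mid x_{[n]\setminus\{v\}}\bigr]=\sum_{J:\,v\in V(J)}h_J\chi_J.
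\]
The function $h$ differs from a $\{0,1\}$-valued function of $x_{[n]\setminus\{v\}}$ with probability at most $\eta=\eta(n)$, and $D_v$ annihilates that function. Hence $\|D_vh\|_2^2\le\eta$ and $\|D_vh\|_{4/3}\le2\eta^{3/4}$.

Let $u=\delta(\log n)^{1/r}$ and $d=|L_0|(u+j)^r$, where the constant $\delta>0$ is so small that $C^d\le n^{1/4}$ for large $n$. If $|V(J)|\le u$, then $|J|\le d$. Separating these sets from those with $|V(J)|>u$ gives
\begin{align*}
\bigl\|h-\mathbb E[h\mid x_{[j]}]\bigr\|_2^2
&\le\frac1u\sum_{v>j}\|D_vh\|_2^2+\sum_{v>j}\|(D_vh)^{\le d}\|_2^2\\
&\le\frac{n\eta}u+4n^{5/4}\eta^{3/2}\longrightarrow0.
\end{align*}
Rounding the conditional expectation gives a Boolean function $\psi_\alpha$ of $x_{[j]}$ that agrees with $h$ with probability tending to one. There are only finitely many such functions. After passing to a subsequence, we may thus assume that $\psi_\alpha$ is independent of $n$, for every normal $\alpha$.

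Every ground atom on a domain $D$ is $\iota\alpha$ for a unique normal $\alpha$ and a unique injection $\iota:[j]\to D$. Declare it true in $\Psi_D(x)$ if and only if $\psi_\alpha(x_\iota)=1$. This defines a determinate program. Fix $m$. By invariance and a union bound, the restriction of $\Phi_{[n]}(x)$ to $[m]$ equals $\Psi_{[m]}(x_{[m]})$ with probability tending to one. The former has distribution $P_{[m]}$ by projectivity, and the distribution of the latter does not depend on $n$. The two distributions are therefore equal.
\end{proof}

\begin{prop}\label{prop:sharp}
For every sufficiently large $r$, there is an invariant program with free predicates of arity at most $r$ and defect $O((\log n)^{1/(r-2)}/n)$, whose reduct is projective but violates IP.
\end{prop}

\begin{proof}
The reduct will be the family of Example~\ref{ex:coin} with $\gamma=1/2$. Fix an invariant program for it, which we call the fallback, and let $r\ge3$ bound its free arities. Add two new free $r$-ary predicates $R,R'$ of weight $1/2$.

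The \emph{pattern} of an injection $\iota:[v]\to D$ is the unordered pair consisting of the pullback of $R$ to $[v]$ and its complement. For each $v$, fix a linear order on the possible patterns. Put $v_i=\lceil(4i+4)^{1/(r-2)}\rceil$, and let $2^i\le n=|D|<2^{i+1}$. Call $x$ \emph{good} if, for both $v\in\{v_i,v_{i+1}\}$, we have $v\le n$ and distinct injections $[v]\to D$ have distinct patterns.

If $\iota(j)\ne\iota'(j)$, then the $v^{r-1}$ tuples in $[v]^r$ that begin with $j$ are sent by $\iota$ and $\iota'$ to $2v^{r-1}$ distinct tuples. So the two patterns coincide with probability at most $2^{1-v^{r-1}}$. There are at most $n^{2v}$ pairs of injections, and $v^{r-2}\ge4\log_2n$. Hence $x$ is good with probability $1-O(1/n)$.

If $x$ is not good, use the fallback. Otherwise let $\iota_v$ be the injection of length $v$ with the least pattern. Read a uniform integer $U\in[0,2^i)$ from $i$ fixed atoms of the pullback of $R'$ along $\iota_{v_i}$. Take $v=v_{i+1}$ if $U<n-2^i$, and $v=v_i$ otherwise. Let $Q$ hold everywhere if $R(\iota_v(1),\dots,\iota_v(1))$ is true, and nowhere if it is false. This program is invariant. Complementing $R$ preserves goodness, the $\iota_v$ and $U$, and it reverses the output on good worlds. The fallback is independent of goodness, so each outcome has probability exactly $1/2$.

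Now delete a fixed element. Both $x$ and its restriction are good with probability $1-O(1/n)$. By symmetry, the deleted element lies in the range of $\iota_{v_i}$ or $\iota_{v_{i+1}}$ with probability at most $(v_i+v_{i+1})/n$. Outside these exceptional events, both minimisers survive. If $n>2^i$, the output can then change only when $U=n-1-2^i$. If $n=2^i$, both domains use $\iota_{v_i}$, unless the integer read on the smaller domain is $2^{i-1}-1$. Either event has probability $O(1/n)$, which gives the stated defect.
\end{proof}

\section{Discussion and conclusion}

Theorem~\ref{thm:main} describes all projective families that the generalised distribution semantics can express, with no assumption on the hidden predicates. Theorem~\ref{thm:defect} and Proposition~\ref{prop:sharp} locate the determinate class within it. A defect of at most $(\log n)^{o(1)}/n$ forces a projective reduct into the class of Theorem~\ref{thm:old}, whereas a defect of $(\log n)^\varepsilon/n$ does not, for any $\varepsilon>0$.

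These results are consistent with the theorems of \cite{W24}, but they delimit the broader conclusions drawn there. That paper suggests that a stronger deterministic component yields no further projective families, and in particular none of Carnap's continuum. This is correct for programs that are projective as a whole. It fails if only the reduct is required to be projective. For one predicate, the rule of succession $(j+\frac12)/(n+1)$ of $c_1$ is realised exactly by an invariant program on all domains, while Laplace's rule $(j+1)/(n+2)$ of $c_2$ is realised by no program at all. The second statement extends \cite[Proposition 38]{W21} from Datalog to arbitrary deterministic parts.

The positive results do not depend on non-computable maps. If $P$ is rational-valued, our construction gives rational weights. If $P$ is also computable, a suitable map on each domain can be found by exhaustive search, so a Turing-complete language can implement the program. We make no claim that it can do so efficiently.

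The classification also sharpens the separation from formalisms that divide probability equally among several stable models. The example used for this purpose in \cite{W24} is the uniformly random tournament. By Corollary~\ref{cor:sip}, it is not invariantly representable, but it is representable by a program that breaks the symmetry of the domain. In contrast, an answer set program whose stable models are the linear orders gives each of them probability $1/n!$. By Corollary~\ref{cor:alg}, no generalised program produces this family, even with access to an ordering of the domain.

Some questions remain open. For large arity $r$, the critical exponent of the logarithm in Theorem~\ref{thm:defect} lies between $1/r$ and $1/(r-2)$, and we have not determined it. As in the main results of \cite{W24}, we have excluded nullary facts. They would remove the obstruction in Example~\ref{ex:coin}, and so call for a modified balance condition. Finally, it would be interesting to know which representable families can be obtained from a deterministic part that runs in polynomial time.

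\begin{thebibliography}{99}

\bibitem{Poole93} D.~Poole, Probabilistic Horn abduction and Bayesian networks, Artif. Intell. 64 (1993) 81--129.

\bibitem{Sato95} T.~Sato, A statistical learning method for logic programs with distribution semantics, in: Proc. ICLP 1995, MIT Press, pp. 715--729.

\bibitem{W24} F.~Weitk\"amper, The generalised distribution semantics and projective families of distributions, J. Log. Algebr. Methods Program. 139 (2024) 100975.

\bibitem{JS18} M.~Jaeger, O.~Schulte, Inference, learning, and population size: projectivity for SRL models, in: Eighth International Workshop on Statistical Relational AI, 2018.

\bibitem{JS20} M.~Jaeger, O.~Schulte, A complete characterization of projectivity for statistical relational models, in: Proc. IJCAI 2020, pp. 4283--4290.

\bibitem{RV16} T.~Ronel, A.~Vencovsk\'a, The principle of signature exchangeability, J. Appl. Log. 15 (2016) 16--45.

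\bibitem{W21} F.~Weitk\"amper, An asymptotic analysis of probabilistic logic programming, with implications for expressing projective families of distributions, Theory Pract. Log. Program. 21 (2021) 802--817. Numbering as in arXiv:2102.08777.

\bibitem{FINNRS93} D.~Feldman, R.~Impagliazzo, M.~Naor, N.~Nisan, S.~Rudich, A.~Shamir, On dice and coins: models of computation for random generation, Inf. Comput. 104 (1993) 159--174.

\bibitem{KO94} M.~S. Keane, G.~L. O'Brien, A Bernoulli factory, ACM Trans. Model. Comput. Simul. 4 (1994) 213--219.

\bibitem{MP05} E.~Mossel, Y.~Peres, New coins from old: computing with unknown bias, Combinatorica 25 (2005) 707--724.

\bibitem{CGLS21} N.~Carmeli, M.~Grohe, P.~Lindner, C.~Standke, Tuple-independent representations of infinite probabilistic databases, in: Proc. PODS 2021. Full version: arXiv:2008.09511.

\bibitem{Ulm67} S.~Ulm, On iterative methods with successive approximation of the inverse operator, Izv. Akad. Nauk Est. SSR 16 (1967) 403--411.

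\bibitem{PR01} V.~Powers, B.~Reznick, A new bound for P\'olya's theorem with applications to polynomials positive on polyhedra, J. Pure Appl. Algebra 164 (2001) 221--229.

\bibitem{BE95} P.~Borwein, T.~Erd\'elyi, Polynomials and Polynomial Inequalities, Springer, 1995.

\bibitem{Carnap52} R.~Carnap, The Continuum of Inductive Methods, University of Chicago Press, 1952.

\bibitem{PV15} J.~Paris, A.~Vencovsk\'a, Pure Inductive Logic, Cambridge University Press, 2015.

\bibitem{Gal81} A.~I. Galochkin, Criterion for membership of hypergeometric Siegel functions in a class of $E$-functions, Math. Notes 29 (1981) 3--8.

\bibitem{FR20} S.~Fischler, T.~Rivoal, On Siegel's problem for $E$-functions, arXiv:1910.06817.

\bibitem{Gessel92} I.~M. Gessel, Super ballot numbers, J. Symb. Comput. 14 (1992) 179--194.

\bibitem{AM69} M.~F. Atiyah, I.~G. Macdonald, Introduction to Commutative Algebra, Addison-Wesley, 1969.

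\bibitem{KKL88} J.~Kahn, G.~Kalai, N.~Linial, The influence of variables on Boolean functions, in: Proc. FOCS 1988, pp. 68--80.

\bibitem{Friedgut98} E.~Friedgut, Boolean functions with low average sensitivity depend on few coordinates, Combinatorica 18 (1998) 27--35.

\bibitem{OD14} R.~O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
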